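# Maintaining Exact Density Peaks Clusters under Random-Order Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Density peaks clustering (DPC) links every point to its dependent point, the nearest point of higher density, and reads the clusters off the resulting tree. A single insertion can change a linear number of these links, and algorithms for changing data have therefore relied on approximation.

In this paper, we show that exact DPC can be maintained in sublinear amortized time if the points arrive in random order. The input is any set of $n$ points with $O(\log n)$-bit integer coordinates in constant dimension $d\ge2$. The pattern of insertions and deletions is arbitrary but is fixed before the order is drawn. We prove that the dependent points change $\tilde O(n\sqrt{\rho_{\max}})$ times in expectation, where $\rho_{\max}$ is the largest density, and that this is tight up to logarithmic factors. We then give an online algorithm that, with high probability, holds the exact clustering after every update. Its total expected time is $O(n^{3/2+\varepsilon}+n^{2d/(d+1)+\varepsilon})$. For $d\ge3$, this equals the standard range searching bound for computing the densities just once.

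The assumption on the order cannot be dropped. Under the Orthogonal Vectors Hypothesis, $n$ insertions and cluster queries in worst-case order need $n^{2-o(1)}$ time, even in the plane.

## 1 Introduction

Density-based clustering finds groups of irregular shape by looking for regions where the data is concentrated. A widely used method of this kind is density peaks clustering (DPC), due to Rodriguez and Laio [18]. It has three steps:

1. Give each point a density, which counts the points within distance $d_{\rm cut}$ of it.
2. Link each point to its *dependent point*, the nearest point of higher density.
3. Cut the long links, and report the remaining trees as clusters.

Huang, Yu, and Shun [14] gave fast exact algorithms for a fixed data set. They treat the densities as priorities and solve Step 2 with a priority search $k$d-tree or with a Fenwick tree of $k$d-trees. Both structures are built after the densities are known.

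We ask what happens when the data set changes. *How much of the tree moves when a typical point arrives or leaves, and can an algorithm keep up with it exactly?* The difficulty is that the priorities depend on the data. One update can change $\Omega(n)$ densities, and since densities are often tied, it can also change $\Omega(n)$ links. Rerunning a static algorithm after each of $n$ insertions takes $\Omega(n^2)$ time. We know of no earlier exact algorithm with a subquadratic bound, in random order or otherwise.

We take an arbitrary set of $n$ points with $O(\log n)$-bit integer coordinates in constant dimension $d\ge2$, and assume that they are assigned at random to the updates of a fixed schedule. This covers insertion-only streams and sliding windows. We assume nothing about $d_{\rm cut}$ or the shape of the data.

The answer to the first question is a square-root law. An update can change up to $\rho_{\max}$ densities, but on average it changes only $\tilde O(\sqrt{\rho_{\max}})$ dependent points. The exponent does not depend on the dimension.

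To keep up with these changes, an algorithm must find them without updating every density. Ours watches $O(n\log n)$ comparisons between densities and rechecks each one at a random time that depends on how close it is. Its analysis rests on a stability theorem for the densest point of a region. When $\Theta(n)$ points are present and $\Theta(n)$ are absent, this point survives $\tau$ updates except with probability $\tilde O(\sqrt{\tau/n})$, however many competitors it has. The work in any short period is therefore confined to few comparisons, which can share a range searching structure.

Our contributions, under the assumptions above, are as follows (see also Table 1).

1. We bound the expected number of changes to the dependent points, and show that the bound is tight up to logarithmic factors.
2. We maintain the exact clustering, with high probability, in $O^*(n^{3/2}+n^{2d/(d+1)})$ total expected time. For $d\le3$, the exponent $3/2$ is optimal among algorithms that store the dependent points explicitly.
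3. We show that in worst-case order even answering cluster queries takes nearly quadratic time, under the Orthogonal Vectors (OV) Hypothesis.

| Result | Total time | Order assumed for the time | Order assumed for correctness |
|---|---|---|---|
| Rerunning [14] | $O(n^3)$ | any | any |
| Theorem 2 | $O^*(n^{3/2}+n^{2d/(d+1)})$ | random | random |
| Theorem 3 | $O^*(n^{2-3/(2d+2)})$ | random | any fixed order |
| Theorem 1 (explicit links) | $\Omega(n^{3/2})$ | random | – |
| Theorem 4 (under OV) | $n^{2-o(1)}$ | worst case | – |

**Table 1.** Upper and lower bounds for maintaining exact DPC. Theorems 2 and 3 give expected times and are correct with high probability. $\tilde O$ hides powers of $\log n$, and $O^*$ hides a factor $n^\varepsilon$ for any fixed $\varepsilon>0$.

## 2 Related Work

### 2.1 Density Peaks Clustering

Exact algorithms for static data were given by Amagata and Hara [3] and by Huang, Yu, and Shun [14]. For streams, EDMStream [11] maintains a dependency tree on summaries of the points. The closest work to ours is by Amagata [2], who studies fully dynamic DPC, argues that exact maintenance is costly, and gives an approximation algorithm. Theorem 4 supports that conclusion for worst-case order, even for algorithms that never store the tree. Theorem 2 shows that random order is easier. Gan and Tao [10] give algorithms and lower bounds for dynamic DBSCAN, which compares densities with a fixed threshold instead of with each other.

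### 2.2 Data Structures

Storing the densest point of every cell is the idea behind the priority search $k$d-tree [14]. Charging each point $O(1)$ times per scale is standard for nearest neighbor problems [12]. Watching a small set of comparisons comes from kinetic data structures [5]. We use a Fenwick decomposition, also known as the logarithmic method [7]; in [14] it is applied to the density order, and we apply it to time. Liu, Radunović, and Vojnović [16] track a single counter in a random-order stream by sampling at a rate inversely proportional to its square. Our alarms use this rule.

### 2.3 Stability of Maximizers

For two competitors, our stability bound corresponds to the noise stability of majority [17]. Kane [15] bounds the average sensitivity of an intersection of halfspaces. Anti-concentration is known for Gaussian maxima [9] and their differences [6]. We need a discrete bound that adapts to the distance between the winner and each competitor, because competitors may have nearly identical balls. We prove it by combining backwards analysis [20] with padded partitions [4, 8].

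## 3 Preliminaries

Let $P$ be a set of $n$ distinct points in $\{0,\dots,\Phi-1\}^d$, where $d\ge2$ is constant and $\Phi=n^{O(1)}$ is a power of two. Let $f_x(z)=1$ if the Euclidean distance from $x$ to $z$ is at most $d_{\rm cut}$, and $f_x(z)=0$ otherwise. We say that $z$ **separates** $x$ and $y$ if $f_x(z)\ne f_y(z)$. For a function $f$ and a set $A$, write $f(A)=\sum_{z\in A}f(z)$.

**Definition 1.** The **density** of $x$ in $S\subseteq P$ is $\rho_S(x)=f_x(S)$. We say that $x$ **beats** $y$ if it has higher density, or has equal density and is lexicographically larger. The **leader** of a set $X$ in $S$ is the point of $X\cap S$ that beats all the others, or $\bot$ if $X\cap S$ is empty. We let $\rho_{\max}=\max_{x\in P}\rho_P(x)$.

**Definition 2.** The **dependent point** $\lambda(x)$ of $x\in S$ is the nearest point of $S$ that beats $x$, with ties in distance broken lexicographically. Its distance from $x$ is $\delta(x)$. If no point beats $x$, then $\delta(x)=\infty$.

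**Definition 3.** Fix parameters $\rho_{\min}$ and $\delta_{\min}$. A **cluster query** for $x\in S$ returns "noise" if $\rho_S(x)<\rho_{\min}$. Otherwise, it returns the **center** of $x$, which is the first point of $x,\lambda(x),\lambda(\lambda(x)),\dots$ with $\delta\ge\delta_{\min}$.

### 3.1 Model of Computation

A **schedule** is a sequence of updates to the labels $1,\dots,n$. Each label is inserted once and may be deleted once afterwards. In **random order**, the points of $P$ are assigned to the labels by a uniformly random bijection. Models of this kind are standard in computational geometry [19]. The algorithm runs on a real RAM, knows $n$, $\Phi$, and the DPC parameters, and sees one update at a time.

Let $z_t$ be the point inserted or deleted by update $t\le2n$. Let $S_t$ be the set of **live** points after that update, and let $m_t=|S_t|$. If the first $t$ updates contain $i$ insertions, then $n-m_t=(n-i)+(t-i)$, and so
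$$n-m_t\ge|n-t|.\tag{3.1}$$
The **recourse** is the number of pairs $(t,x)$ such that $x\in S_{t-1}\cap S_t$ and update $t$ changes $\lambda(x)$.

*With high probability* (w.h.p.) means with probability at least $1-n^{-\kappa}$, for a constant $\kappa$ as large as we like. Failure events of this size are negligible in all of our bounds.

### 3.2 Relevant Techniques

Throughout, $L=C\log n$ for a sufficiently large constant $C$.

**Sampling.** Fix $V\subseteq P$. Let $f:V\to\{-1,0,1\}$ have mean $\bar f$ and be nonzero on at most a fraction $p$ of $V$. Let $A$ be a uniformly random subset of $V$ of fixed size. Bernstein's inequality holds for sampling without replacement [13], so with probability at least $1-2e^{-L/2}$,
$$\big|f(A)-|A|\bar f\big|\le\sqrt{|A|pL}+L.\tag{3.2}$$
Thus (3.2) holds w.h.p. for polynomially many functions and sets at once.

Let $A,A^+,A^-$ be three such subsets, possibly dependent, with $|A^+|+|A^-|\le\tau\le|A|/3$. Then w.h.p.
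$$|f(A^+)|+|f(A^-)|\le|f(A)|/3+3\sqrt{\tau pL}+3L.\tag{3.3}$$
Indeed, the left side is at most $\tau|\bar f|+2\sqrt{\tau pL}+2L$, and $|\bar f|\le(|f(A)|+\sqrt{|A|pL}+L)/|A|$.

**Padded partitions** [4, 8]. For every pseudometric on at most $n$ points and every radius $r>0$, there is a random partition with two properties. Its parts have diameter at most $rL$, and each closed ball of radius $r$ lies in one part with probability at least $1/2$.

**Range searching.** Consider $a$ items with weights in a semigroup. Either the items are points, and a query $z$ matches those within distance $d_{\rm cut}$, or they are pairs of points, and $z$ matches those that it separates. For $a\le\sigma\le a^d$, after $O^*(\sigma)$ expected preprocessing time, the total weight of the matching items can be found in $O^*(a/\sigma^{1/d})$ time. This is [1, Theorem A.4] with both reduced parametric dimensions equal to $d$.

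Take $\sigma=(ab)^{d/(d+1)}$, clipped to $[a,a^d]$. The total expected time for $b$ online queries is then
$$O^*\big((ab)^{d/(d+1)}+a+b\big).\tag{3.4}$$
If $b$ is not known, we rebuild whenever the number of queries doubles.

Within the same bound, we can report each item the first time that it matches. We use set union as the semigroup operation, and implement it by creating a node with two pointers. A query returns a node of the resulting acyclic graph, and we search from that node, skipping nodes visited earlier.

**Dynamic trees.** A link-cut tree [21] supports linking, cutting, and finding the root in $O(\log n)$ amortized time.

## 4 Stability of Dependent Points

We first express dependent points in terms of leaders. We then state our bounds on leaders and use them to bound the recourse.

### 4.1 Cells and Slots

A **cell** is a half-open dyadic cube in $[0,\Phi)^d$ of side at least 1. A **slot** is a pair $(c,y)$, where $c$ is a cell and $y\in P$ is within distance $2\sqrt d\cdot\mathrm{side}(c)$ of $c$. The slot is live if $y$ is live. Each point is in $O(1)$ slots for each side length, and so in $O(\log n)$ slots overall.

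**Lemma 1.** *Let $x\in S$, and let $c$ be the largest cell that $x$ leads. If $c=[0,\Phi)^d$, then $x$ has no dependent point. Otherwise, $\lambda(x)$ is the nearest $y\in S$ that beats $x$ and forms a slot $(c,y)$.*

*Proof.* The cell $c$ exists because $x$ leads its unit cell. If $c$ has a parent, the leader of the parent beats $x$, so $\delta(x)\le2\sqrt d\cdot\mathrm{side}(c)$. ∎

### 4.2 Leaders in Random Subsets

Fix $X\subseteq V\subseteq P$. Let $p(x,y)$ be the fraction of $V$ that separates $x$ and $y$; this is a pseudometric. For $\nu\ge1$, a **$\nu$-sample** is a uniformly random $S\subseteq V$ of a fixed size with $|S|\ge\nu$ and $|V\setminus S|\ge\nu$. The three lemmas of this subsection are proved in Appendices A–C.

**Lemma 2.** *Let $S$ be a $\nu$-sample and let $z$ be uniform in $V\setminus S$. Let $x$ and $y$ be the leaders of $X$ in $S$ and in $S\cup\{z\}$. Then $\Pr[y=z]\le1/\nu$, and for every $r>0$,*
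$$\Pr\big[y\notin\{x,z\}\text{ and }p(x,y)\le r\big]=\tilde O\big(\sqrt{r/\nu}+1/\nu\big).$$

If $x$ is the leader of $X$ in $S$, define the **margin** of $X$ as
$$W=\min_{y\in X\cap S}\frac{1+\rho_S(x)-\rho_S(y)}{\sqrt{\nu\,p(x,y)}}.$$
Division by zero and an empty minimum both give $\infty$. The margin measures each lead against the scale of its own random fluctuations.

**Lemma 3.** *For a $\nu$-sample and every $w>0$, we have $\Pr[W\le w]=\tilde O(w)$.*

**Windows.** A **window** $J=(s,s+\tau]$ is an interval of updates, where $\tau\le4n$ is a power of two and $s$ is a multiple of $\tau$. The last window of each length may be cut short by the end of the schedule. Put $\nu=\frac12\min(m_s,n-m_s)$, and call $J$ **regular** if $\tau\le\nu/3$.

Irregular windows are harmless. By (3.1), such a window has $m_s<6\tau$ or $|n-s|<6\tau$. In the first case, at most $7\tau$ points are live at some time in $[s,s+\tau]$. The second case holds for $O(1)$ windows of length $\tau$. Hence the numbers of points involved in the irregular windows of any one length sum to $O(n)$.

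To analyze a regular window, we fix $m_s+2\nu\le n$ labels that include those live at time $s$ and those inserted during $J$. We then condition on the set $V$ of points that carry these labels. Each of $S_s,\dots,S_{s+\tau}$ is a $\nu$-sample of $V$, and so is their union. The ratio $|V|/\nu$ equals $4$ if $m_s\le n/2$ and equals $2n/(n-m_s)$ otherwise. By (3.1) and regularity,
$$\frac{|V|}{\nu}\le\frac{4n}{\max(|n-s|,\tau)}.\tag{4.1}$$

**Lemma 4.** *For a regular window and any fixed $X\subseteq V$, the leader of $X$ is the same in all of $S_s,\dots,S_{s+\tau}$, except with probability $\tilde O(\sqrt{\tau/\nu})$.*

A union bound over Lemma 2 would give only $\tilde O(\tau/\sqrt\nu)$. Theorem 2 needs the square root of $\tau$.

### 4.3 Number of Changes

**Upper bound.** Consider the windows of length 1. The irregular ones contribute $O(n)$ to the recourse. For a regular one, define $X_{c,y}=(c\cap V)\cup\{y\}$ for each of the $O(|V|\log n)$ slots with $y\in V$.

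Suppose that $x$ leads exactly the same sets $X_{c,y}$ before and after the update. Taking $y=x$ shows that it leads the same cells. For such a cell $c$, a point $y$ is live and beats $x$ exactly when $x$ does not lead $X_{c,y}$. By Lemma 1, $\lambda(x)$ is unchanged. The recourse of the update is therefore at most twice the number of sets $X_{c,y}$ whose leader changes.

For both insertions and deletions, the smaller live set and the updated point are distributed as $S$ and $z$ in Lemma 2. All values of $p$ are at most $r=2\rho_{\max}/|V|$. So the expected recourse of the update is
$$\tilde O\Big(\sqrt{\rho_{\max}|V|/\nu}+|V|/\nu\Big).$$
By (4.1), these terms sum to $\tilde O(n\sqrt{\rho_{\max}})$.

**Lower bound.** Let $k\ge4$, $R=9k^2$, and $d_{\rm cut}=R+\frac12$. For $1\le i\le k$, take $a_i=(3i,1)$, $b_i=(3i,0)$, an *upper* point $(i,R+1)$, and a *lower* point $(i,-R)$. Since $R^2+9k^2<d_{\rm cut}^2$, an upper point is within $d_{\rm cut}$ of every $a_i$ and of no $b_i$. The reverse holds for a lower point, and no other point separates $a_i$ and $b_i$. Thus $\rho(a_i)-\rho(b_i)$ is the number of live upper points minus the number of live lower points.

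Insert the points in random order, and fix $i$ and an integer $j\in[k/4,k/2]$. Consider the order of the $2k$ upper and lower points. The first $2j$ are evenly split, and the next is lower, with probability
$$\tfrac12\binom kj^2\Big/\binom{2k}{2j}=\Omega(1/\sqrt k).$$
Independently, $a_i$ and $b_i$ both arrive before that next point with probability at least $1/16$. In that case $\lambda(b_i)=a_i$ just before its insertion, but not just after. Summing over $i$ and $j$ gives expected recourse $\Omega(k^{3/2})$. Finally, we take $n/(4k)$ distant copies, translated to have nonnegative coordinates.

**Theorem 1.** *Let $P$ be a set of $n$ points with $O(\log n)$-bit integer coordinates in constant dimension. For every $d_{\rm cut}$ and every schedule, the expected recourse in random order is $\tilde O(n\sqrt{\rho_{\max}})$. For every $k\ge4$ and every multiple $n$ of $4k$, there is a planar instance with $\rho_{\max}\le4k$ on which $n$ insertions in random order have expected recourse $\Omega(n\sqrt k)$.*

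## 5 Alarm-based Dependent Point Maintenance

### 5.1 The Algorithm

We store every cell that has a live slot. For each such cell $c$, we store its leader $x$ and a balanced search tree. The tree holds the points $y$ that beat $x$ and have a live slot $(c,y)$, ordered by distance from $x$. By Lemma 1, this lets us find any dependent point in $\tilde O(1)$ time. We do not keep densities up to date. Instead, we **evaluate** a density exactly when it is needed (Section 5.2).

Each slot may hold an **alarm**. To **refresh** a live slot $(c,y)$, we discard its alarm. If $c$ has a leader $x\ne y$, we then evaluate the **gap** $g=\rho(x)-\rho(y)$, update the search tree, and set a new alarm on the pair $(x,y)$. Its **rate** $q$ is the smallest power of two with
$$q\ge\min\{1,(90L/g)^2\},\tag{5.1}$$
where $q=1$ if $g=0$. Update $t$ draws an independent uniform number $u_t\in[0,1]$. The alarm **rings** if $z_t$ separates $x$ and $y$ and $u_t\le q$.

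Occasionally we refresh everything. Update $t$ is a **sweep** if $t-s_0>m_{s_0}/4$, where $s_0$ is the time of the previous sweep, or 0 if there is none. A slot is **touched** when it is created, destroyed, or refreshed.

```
Algorithm 1: Update t, which inserts or deletes the point z
 1  draw u_t and let R be the set of slots whose alarms ring
 2  if z is inserted: create the slots (c,z) and add them to R
 3  else: destroy the slots (c,z) and remove them from R
 4  mark each cell containing z that was empty or was led by z
 5  if t is a sweep: mark every stored cell
 6  for each (c,y) in R with c unmarked:
 7      refresh (c,y); mark c if y lies in c and beats its stored leader
 8  for each marked cell c:
 9      evaluate its live points, store its leader, refresh its live slots
10  recompute λ for the old and new leaders of cells with a touched slot
```

Lines 1–3 collect the slots that need attention. Lines 4–7 find the cells whose leader has changed, and Lines 8–9 rebuild them. Line 10 repairs the dependent points.

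We keep the links shorter than $\delta_{\min}$ in a link-cut tree, doing all cuts of an update before its links. A cluster query evaluates $\rho(x)$ and, if $x$ is not noise, returns the root of its tree.

**Lemma 5.** *In random order, the following holds w.h.p. If an alarm is set at time $s$ with gap $g_s$ and is still in place after update $t$, then the gap $g_t$ of its pair satisfies $|g_t-g_s|\le|g_s|/2$.*

*Proof.* Let $h$ be the number of updates in $(s,t]$ that separate the pair $(x,y)$. If $q=1$, then $h=0$ and we are done. Otherwise $|g_s|>90L$.

For a fixed pair, time, and rate, the next $\lceil L/q\rceil$ separating updates all draw numbers above $q$ with probability at most $e^{-L}$. By a union bound, we may assume that $h\le L/q\le g_s^2/(8100L)$.

No sweep occurred in $(s,t]$, so $\tau=t-s\le m_{s_0}/4\le m_s/3$. Let $A^+$ and $A^-$ be the points inserted and deleted in $(s,t]$. Take $V=P$, $f=f_x-f_y$, and $p=p(x,y)$. Applying (3.2) to $|f|$ on $A^+$ and $A^-$ gives $h\ge\tau p-2\sqrt{\tau pL}-2L$. Hence $\sqrt{\tau p}\le\sqrt h+3\sqrt L$. Now (3.3) with $A=S_s$ gives
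$$|g_t-g_s|\le\frac{|g_s|}3+3\sqrt{hL}+12L\le\Big(\frac13+\frac3{90}+\frac{12}{90}\Big)|g_s|=\frac{|g_s|}2.$$
These sampling bounds hold w.h.p. for all $x,y,s,t$ at once. ∎

Correctness follows by induction on $t$. By Lemma 5, every comparison that is not refreshed keeps its outcome, including ties. The leader of an unmarked cell is therefore still live and still beats the other live points in the cell. Marked cells are recomputed from exact densities. By Lemma 1, only the points handled on Line 10 can have a new dependent point.

Lemma 5 also shows that an alarm whose pair has *current* gap $g$ has rate
$$q=O\big(L^2/(1+|g|)^2\big).\tag{5.2}$$

### 5.2 Evaluating Densities and Finding Alarms

Let $k_J$ be the number of distinct slots touched during a window $J$, plus the number of cluster queries asked after its updates. We bound the running time in terms of these numbers.

**Finding alarms.** After update $t$, let $\tau$ be the largest power of two dividing $t$, and let $J=(t-\tau,t]$. At most $k_J$ alarms set during $J$ are still in place. We read them from a linked list ordered by setting time. For each of the $O(\log n)$ rates, we build a reporting structure on the alarms of that rate.

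Update $t'$ uses the $O(\log n)$ windows in the Fenwick decomposition of $(0,t'-1]$. It queries their structures of rate $q\ge u_{t'}$ with $z_{t'}$, and ignores reported alarms that were already discarded. An alarm that rings is discarded, so reporting it once is enough. The structures of $J$ serve only the updates $t+1,\dots,t+\tau$. Their cost is thus given by (3.4) with $a=k_J$ and $b=\tau$.

**Evaluating densities.** Each completed window has a range counting structure on its updates, with weight $+1$ for an insertion and $-1$ for a deletion. Each point remembers the time $s$ and the result of its last evaluation, both initially 0. To evaluate it at time $t$, we split $(s,t]$ into $O(\log n)$ maximal windows and add their counts.

Suppose that this queries a window $J'$, and let $J$ be the window of twice the length that contains $J'$. By maximality, $s$ or $t$ lies in $J$. A point queries $J'$ at most once. So the number of queries to $J'$ is at most the number of distinct points evaluated during $J$.

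That number is at most $2k_J$. Indeed, an evaluated point is the subject of a cluster query, or belongs to a touched slot, or was the leader at the start of $J$ of a cell with a touched slot. We charge the cost of $J'$ to $J$.

**Total cost.** The remaining work is $\tilde O(1)$ per query, and $\tilde O(1)$ per touched slot in each update. Let $K_\tau\ge n$ be an upper bound on $\sum_J\mathbb E[k_J]$, where $J$ ranges over the $O(n/\tau)$ windows of length $\tau$. By (3.4) and Jensen's inequality, the total expected time is
$$O^*\Big(\sum_{\tau=1,2,4,\dots}\Big[K_\tau+(n/\tau)^{\frac1{d+1}}(\tau K_\tau)^{\frac d{d+1}}\Big]\Big).\tag{5.3}$$

### 5.3 Analysis

We show that we can take $K_\tau=\tilde O(n^{3/2}/\sqrt\tau)$ when there are $O(n)$ cluster queries.

Queries, irregular windows, and the creation and destruction of slots contribute $\tilde O(n)$. So do sweeps, since a sweep at time $t$ finds $m_t<5(t-s_0)$ live points.

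Now fix a regular window $J=(s,s+\tau]$ and a slot $(c,y)$ with $y\in V$. Put $\eta=\sqrt{\tau/\nu}$. When the conclusion of Lemma 5 holds, the first touch of this slot in $J$ has only two other possible causes.

**Case 1: the leader of $c$ changes.** By Lemma 4, this has probability $\tilde O(\eta)$.

**Case 2: the alarm held by the slot at time $s$ rings.** Condition on $S_s$. This determines the leader $x$ of $c$, the gap $g$ of $(x,y)$, and $p=p(x,y)$. By (5.2), the alarm can ring only if, for some $t\in J$, the point $z_t$ separates $x$ and $y$ and $u_t=O(L^2/(1+|g|)^2)$.

Each $z_t$ is uniform in $S_s$ or uniform in $V\setminus S_s$, depending on its label. By (3.2), w.h.p. at most a fraction $2p+2L/\nu$ of either set separates the pair. The conditional probability of the event above is therefore
$$\tilde O\Big(\frac{\tau(p+1/\nu)}{(1+|g|)^2}\Big).$$

Let $W$ be the margin of $X_{c,y}$ in $S_s$. The leader of this set is $x$ or $y$, so $W\le(1+|g|)/\sqrt{\nu p}$. The conditional probability is thus $\tilde O(\min\{1,\eta^2/W^2\}+\eta^2)$. By Lemma 3,
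$$\mathbb E\min\{1,\eta^2/W^2\}=\int_0^1\Pr[W<\eta/\sqrt v]\,dv=\tilde O(\eta).$$

Summing over the slots and using (4.1), the two cases contribute
$$\tilde O(|V|\eta)=\tilde O\Big(n\sqrt{\frac{\tau}{\max(|n-s|,\tau)}}\Big)$$
to $\mathbb E[k_J]$. The sum over all multiples $s$ of $\tau$ is $\tilde O(n\sqrt{n/\tau})$, as claimed.

We substitute this into (5.3). The first term is largest at $\tau=1$, where it is $\tilde O(n^{3/2})$. The second is proportional to $\tau^{(d-2)/(2d+2)}$, so it is bounded by its value at $\tau=4n$, which is $\tilde O(n^{2d/(d+1)})$.

**Theorem 2.** *Let $P$ be a set of $n$ points with $O(\log n)$-bit integer coordinates in constant dimension $d\ge2$. For every choice of DPC parameters and every schedule, in random order, Algorithm 1 w.h.p. holds the exact dependent points after every update and answers all cluster queries correctly. The updates and $O(n)$ queries take $O^*(n^{3/2}+n^{2d/(d+1)})$ total expected time.*

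### 5.4 Correctness in Every Order

In Theorem 2, correctness relies on the random order. We can remove this reliance by replacing (5.1) with $q\ge\min\{1,2L/|g|\}$. If $q<1$, the proof of Lemma 5 now gives $|g_t-g_s|\le h\le L/q\le|g_s|/2$ directly. This uses only the numbers $u_t$.

**Analysis.** In random order, only Case 2 changes. The rate is now $O(L/(1+|g|))$, and $p/(1+|g|)\le1/(W\sqrt\nu)$. With $\xi=\tau/\sqrt\nu\ge\eta$, the conditional probability is $\tilde O(\min\{1,\xi/W\}+\xi)$. Its expectation is $\tilde O(\xi)$. This is trivial for $\xi\ge1$, and otherwise Lemma 3 gives
$$\int_0^1\Pr[W<\xi/v]\,dv\le\xi+\int_\xi^1\tilde O(\xi/v)\,dv=\tilde O(\xi).$$

Since $\xi=\eta\sqrt\tau$, summing as before gives $K_\tau=\tilde O(n^{3/2})$. There are only $\tilde O(n)$ slots, so we can also take $K_\tau=\tilde O(n^2/\tau)$. With the smaller of the two bounds, the second term of (5.3) is largest at $\tau=\sqrt n$.

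**Theorem 3.** *For point sets as in Theorem 2, the modified algorithm is w.h.p. correct on every update sequence fixed in advance. In random order, the updates and $O(n)$ queries take $O^*(n^{2-3/(2d+2)})$ total expected time. In the plane, this is $O^*(n^{3/2})$.*

## 6 Hardness for Worst-Case Order

In the OV problem, we are given two lists of $N$ vectors in $\{0,1\}^k$. We must decide whether a vector of the first list is orthogonal to one of the second. The OV Hypothesis says that for every $\varepsilon>0$ there is a constant $C'$ such that no randomized algorithm solves this for $k=C'\log N$ in $O(N^{2-\varepsilon})$ time. It follows from the randomized Strong Exponential Time Hypothesis [22].

We build a planar instance in which one chain of dependent points tests a vector $\beta$ of the second list against the whole first list $\alpha_1,\dots,\alpha_N$.

**The gadget.** The gadget points are:

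- $v_i=(4ki,0)$ for $1\le i\le N+1$;
- $w_{ij}=(4ki+2k,j)$ whenever coordinate $j$ of $\alpha_i$ is 1;
- $e_h=(2kh,-3k)$ for $2\le h\le2N$, and $e^*=(4kN,-5k)$.

We will arrange that a gadget point $(2kh,Y)$ has density $4h+\psi(Y)$, up to a constant common to all of them. Here $\psi(0)=0$, $\psi(-3k)=1$, and $\psi(-5k)=2$. For $1\le j\le k$, we set $\psi(j)=0$ if $\beta_j=1$ and $\psi(j)=-8$ otherwise. All other points will be farther than $4k$ from the gadget. Let $\delta_{\min}=4k$ and $\rho_{\min}=0$.

For $i\le N$, the other points within distance $3k$ of $v_i$ are $e_{2i}$ and those of the form $w_{i-1,j}$ or $w_{ij}$. The points $w_{i-1,j}$ do not beat $v_i$. The point $e_{2i}$ beats it and is at distance exactly $3k$. A point $w_{ij}$ is at distance at most $\sqrt5k$, and beats $v_i$ exactly when $\beta_j=1$. There are two cases.

- If $\alpha_i\cdot\beta\ne0$, then $\lambda(v_i)$ is some $w_{ij}$ with $\beta_j=1$. The dependent point of such a point is another such point or $v_{i+1}$. So the chain reaches $v_{i+1}$.
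- If $\alpha_i\cdot\beta=0$, then $\lambda(v_i)=e_{2i}$. The chain continues through the points $e_h$ to $e_{2N}$ and then to $e^*$, in steps of length $2k$.

All of these links are shorter than $\delta_{\min}$. Neither $v_{N+1}$ nor $e^*$ is beaten by a point within distance $4k$. So the center of $v_1$ is $e^*$ if $\beta$ is orthogonal to some $\alpha_i$, and is $v_{N+1}$ otherwise.

**Setting the densities.** We use $O(Nk)$ *control points*. Let $Q=O(Nk)$ be an integer larger than their number and than the absolute value of every gadget coordinate. Let $R=4Q^2$ and $d_{\rm cut}=R+\frac12$. All gadget points are within $d_{\rm cut}$ of each other.

Suppose that the $i$th control point is placed at $(i,Y+R)$, where $Y$ is an integer with $|Y|\le Q$. A gadget point in the halfplane $\{y\ge Y\}$ has squared distance at most $R^2+4Q^2<d_{\rm cut}^2$ from it. Every other gadget point is at distance at least $R+1$. So this control point adds 1 to the densities of exactly the gadget points in $\{y\ge Y\}$. Its distance from the gadget is at least $R-2Q>4k$. The halfplanes $\{y\le Y\}$ and $\{x\ge Y\}$ are handled in the same way.

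Four control points for each halfplane $\{x\ge2kh\}$ produce the term $4h$. To raise $\psi(Y)$ by one relative to the other rows, we insert control points for $\{y\ge Y\}$ and $\{y\le Y\}$. To lower it, we use $\{y\ge Y+1\}$ and $\{y\le Y-1\}$. Each vector $\beta$ thus costs $O(k)$ insertions and one query, so $n=O(Nk)$. A total time of $O(n^{2-\varepsilon})$ would solve OV in $O((Nk)^{2-\varepsilon})$ time.

**Theorem 4.** *Assume the OV Hypothesis, and let $\varepsilon>0$. No algorithm processes every sequence of $n$ insertions and at most $n$ cluster queries in $O(n^{2-\varepsilon})$ total time with all answers correct with probability at least $2/3$. This holds in the plane with $O(\log n)$-bit integer coordinates.*

## 7 Conclusion

For points with $O(\log n)$-bit integer coordinates in constant dimension, we showed that a random-order update changes $\tilde O(\sqrt{\rho_{\max}})$ dependent points on average, and that the exact clustering can be maintained in sublinear amortized time. Under the OV Hypothesis, no polynomial saving over linear time is possible in worst-case order. Our algorithms are sequential and have not been implemented. Two questions remain: whether they can process batches of updates in parallel, and whether the bound of Theorem 2 is achievable for $d\ge3$ with correctness in every order.

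## A Leader Changes in One Update

We prove Lemma 2 in a more general form, which Appendix B needs. Each $v\in X$ has a fixed integer **bonus** $\theta_v\in[0,\sqrt\nu]$, and its **score** in $S$ is $\rho_S(v)+\theta_v$. Points are compared by score, with ties broken as before.

Let $T=S\cup\{z\}$. Given $T$, the point $z$ is uniform in $T$, so $\Pr[y=z]\le1/\nu$. Let $E$ be the event $y\notin\{x,z\}$. On $E$, both $x$ and $y$ lie in $X\cap S$, and adding $z$ reverses their comparison. Hence
$$f_y(z)=1\quad\text{and}\quad f_x(z)=0\qquad\text{on }E.\tag{A.1}$$

Consider any fixed functions $F_v:V\to\{-1,0,1\}$, for $v\in X$, each nonzero on at most a fraction $r'$ of $V$. Let $F_\bot=0$. Conditioning on $T$ and on $S$, respectively, gives
$$\mathbb E\,F_y(z)=\mathbb E\,\frac{F_y(T)}{|T|},\qquad\mathbb E\,F_x(z)=\mathbb E\,\frac{F_x(V\setminus S)}{|V\setminus S|}.$$
We apply (3.2) to all of the $F_v$ at once and obtain
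$$\mathbb E[F_y(z)-F_x(z)]\le\mathbb E[\bar F_y-\bar F_x]+\tilde O\big(\sqrt{r'/\nu}+1/\nu\big).\tag{A.2}$$
The event $x=y$ contributes nothing to either expectation, and the event $y=z$ contributes $O(1/\nu)$ in absolute value. We use (A.2) twice.

**All changes.** Take $F_v=f_v$ and $r'=1$. By (A.1), the left side of (A.2) is at least $\Pr[E]-O(1/\nu)$. On $E$ we have $f_y(S)\le f_x(S)+\sqrt\nu$, so w.h.p. $\bar f_y-\bar f_x\le\tilde O(1/\sqrt\nu)$ by (3.2). Therefore
$$\Pr[x\ne y]=\tilde O(1/\sqrt\nu).\tag{A.3}$$
This proves the lemma for $r\ge1$.

**Changes between close points.** Let $r<1$. Draw a padded partition of $(X,p)$ with radius $r$, independently of $S$ and $z$, and condition on it. Choose a representative in each part, and let $\pi(v)$ be the representative of the part containing $v$. Take $F_v=f_v-f_{\pi(v)}$ and $r'=rL$. By (A.1), on $E$ we have
$$F_y(z)-F_x(z)=1-f_{\pi(y)}(z)+f_{\pi(x)}(z).$$
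This is never negative, and it equals 1 if $\pi(x)=\pi(y)$.

Since $|\bar F_v|\le rL$, (A.3) gives
$$\mathbb E[\bar F_y-\bar F_x]\le2rL\Pr[x\ne y]=\tilde O(r/\sqrt\nu).$$
As $r\le\sqrt r$, (A.2) now yields
$$\Pr[E\text{ and }\pi(x)=\pi(y)]=\tilde O\big(\sqrt{r/\nu}+1/\nu\big).$$
Finally, we average over the partition. Given $S$ and $z$ for which $E$ holds and $p(x,y)\le r$, we have $\pi(x)=\pi(y)$ with probability at least $1/2$. This proves Lemma 2. ∎

## B Margins of Leaders

To prove Lemma 3, we first bound the probability of a tie. We then use bonuses to turn small leads into ties.

**Lemma 6.** *Let $0<r\le1$, and let all bonuses be at most $\sqrt{r\nu}$. Let $x$ be the leader of $X$ in a $\nu$-sample $S$. The probability that some $y\in X\cap S$ has the same score as $x$ and satisfies $p(x,y)\ge r$ is $\tilde O(1/\sqrt{r\nu})$.*

*Proof.* We may assume that $r\nu$ is at least a large constant times $L$, since otherwise the bound is trivial. Call $y\in(X\cap S)\setminus\{x\}$ a *rival* if it would beat $x$ with one more unit of score. Every point tied with $x$ is a rival.

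For $r'=r,2r,4r,\dots$ with $r'\le1$, let $E_{r'}$ be the event that the rival $y$ farthest from $x$ in $p$ satisfies $r'\le p(x,y)<2r'$. It suffices to show that $\Pr[E_{r'}]=\tilde O(1/\sqrt{r'\nu})$.

Suppose that $E_{r'}$ holds, and let $f=f_y-f_x$. The two scores differ by at most one, so $|f(S)|\le\sqrt{r\nu}+1$. By (3.2), w.h.p.
$$|\bar f|\le\frac{\sqrt{r\nu}+1+\sqrt{2r'|S|L}+L}{|S|}\le\frac{r'}2,$$
where the last step uses $r'|S|\ge r\nu$ and our assumption on $r\nu$. Thus $f=1$ on a fraction $(p(x,y)+\bar f)/2\ge r'/4$ of $V$. By (3.2) again, w.h.p. $f=1$ on at least a fraction $r'/8$ of $V\setminus S$.

Now add a uniform $z\in V\setminus S$. If $f(z)=1$, then $y$ beats $x$ and the leader changes. The new leader is $z$ or a rival, and every rival is within $2r'$ of $x$. By Appendix A,
$$\big(\Pr[E_{r'}]-n^{-\kappa}\big)\,r'/8\le\tilde O\big(\sqrt{r'/\nu}+1/\nu\big).$$
Since $r'\nu\ge1$, this gives the required bound. ∎

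**Proof of Lemma 3.** Let $x$ be the leader without bonuses. For $0<r\le1$ and $G>0$, let $E(r,G)$ be the event that some $y\in X\cap S$ has $p(x,y)\ge r$ and $1+\rho_S(x)-\rho_S(y)\le G$. We claim that
$$\Pr[E(r,G)]=\tilde O\big(G/\sqrt{r\nu}\big).\tag{B.1}$$

Let $r_0=r/(2L)$. The event is empty if $G<1$, and the claim is trivial if $G>\sqrt{r_0\nu}$. Otherwise, draw a padded partition of $X$ with radius $r_0$, and color each part red or blue by a fair coin, all independently of $S$.

Suppose that $E(r,G)$ holds with witness $y$. The parts have diameter less than $r$, so $x$ and $y$ lie in different parts. With probability at least $1/8$, the point $y$ is blue and all points of $X$ within $r_0$ of $x$ are red. In that case, let $y'$ be the leader of the blue points. Then $p(x,y')>r_0$, and $j=\rho_S(x)-\rho_S(y')$ is an integer in $[0,G-1]$.

Give every blue point the bonus $j$. Now $x$ and $y'$ have equal scores, and one of them is the leader. This is the event of Lemma 6 with radius $r_0$. For each fixed coloring and each of the at most $G$ values of $j$, that event has probability $\tilde O(1/\sqrt{r_0\nu})$. Hence $\Pr[E(r,G)]/8\le G\cdot\tilde O(1/\sqrt{r_0\nu})$, which is (B.1).

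Finally, suppose that $W\le w$, with the minimum attained at $y$. Then $1/n\le p(x,y)\le1$, so $r\le p(x,y)<2r$ for one of $O(\log n)$ powers of two $r\le1$. For this $r$, the event $E(r,w\sqrt{2r\nu})$ holds. By (B.1), each of these events has probability $\tilde O(w)$. ∎

## C Leader Changes in a Window

We prove Lemma 4. Let $\eta=\sqrt{\tau/\nu}$, let $\hat S=S_s\cup\dots\cup S_{s+\tau}$, and let $\hat x$ be the leader of $X$ in $\hat S$. If $\hat x=\bot$, then the leader is $\bot$ throughout the window. Otherwise, we rule out three events.

**Event 1: $\hat x$ is inserted or deleted in the window.** Given $\hat S$, its points are assigned to its labels uniformly. This event therefore has probability at most $\tau/\nu\le\eta$. If it does not occur, then $\hat x$ is live throughout the window.

**Event 2: $\hat x$ is live throughout, and the leader $y$ in some $S_t$ has $p(\hat x,y)>1/\tau$.** Let $f=f_{\hat x}-f_y$, $p=p(\hat x,y)$, and $g=f(\hat S)\ge0$. Since $y$ beats $\hat x$ in $S_t$, we have $f(S_t)\le0$. The set $\hat S\setminus S_t$ has at most $\tau\le|\hat S|/3$ points. By (3.3), w.h.p.
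$$g\le f(\hat S\setminus S_t)\le g/3+3\sqrt{\tau pL}+3L.$$
Since $\tau p>1$, this gives $1+g=O(L\sqrt{\tau p})$. The margin of $X$ in $\hat S$ is then $O(L\eta)$. By Lemma 3, this has probability $\tilde O(\eta)$.

**Event 3: some update changes the leader between two points within $2/\tau$ of each other in $p$.** By Lemma 2 and a union bound over the updates, this has probability at most
$$\tau\cdot\tilde O\big(1/\sqrt{\tau\nu}+1/\nu\big)=\tilde O(\eta).$$

If Events 1 and 2 do not occur, then every leader in the window is within $1/\tau$ of $\hat x$. By the triangle inequality, any change of leader is then an instance of Event 3. So the leader changes with probability $\tilde O(\eta)$. ∎
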